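# Decoding All $L$-Sparse Representations from $O(L)$ Measurements with Nearly Logarithmic Precision

Claude

*Autonomous unpublished manuscript*

*Abstract*— We consider the recovery of an $L$-sparse coefficient vector from a noisy signal in a frame of $M$ vectors in $\mathbb C^N$. Vandermonde frames need only $N=2L$, but amplify noise exponentially in $L$. Basis pursuit is stable, but needs $N$ of order $L\log(M/L)$. For every $\eta>0$ we prove that there are Parseval frames with $N=O_\eta(L)$, whatever the size of $M$, and a polynomial-time decoder that recovers every $L$-sparse vector under arbitrary bounded noise with a loss of only $O_\eta(\log^{1+\eta}(M/L))$ bits of precision. At this dimension, a loss of order $\log(M/L)$ bits is unavoidable for any frame and any decoder. A loss of $O_\eta(\log(M/L))$ bits is attained once $N$ is of order $L\log^{\eta}(M/L)$. The frames are obtained by random choices, and the constants and the degree of the running time depend on $\eta$.

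*Index Terms*— Frames, sparse representations, redundancy, Vandermonde matrices, Reed–Solomon decoding, numerical stability

## I. INTRODUCTION

LET $F$ be the $N\times M$ matrix whose columns form a frame for $\mathbb C^N$, each of norm at most one. Suppose that we observe $y=Fc+e$, where $c$ has at most $L$ non-zero entries and $\|e\|\le\sigma$. We write $r=M/N$ and call $\epsilon=L/N$ the sparsity factor. A decoder receives $y$ and $\sigma$. It has *gain* $\Lambda$ if its output satisfies $\|\hat c-c\|\le\Lambda\sigma$ for every such $c$ and $e$. Thus $\log\Lambda$ is the number of bits of precision lost in decoding.

Akçakaya and Tarokh [1] showed that, without noise, Reed–Solomon decoding in a Vandermonde frame succeeds for all $\epsilon\le1/2$, however large $r$ is. They left open the noisy problem for these frames. There is an obstruction in the frames themselves. With roots of unity as nodes, every decoder has gain at least $(r/2\pi)^{2L-1}$ (see Section II-C, and [2] for related bounds).

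Basis pursuit with a random frame has bounded gain when $N\ge CL\log(M/L)$ [3]. It needs a dimension of that order for every frame, even without noise [4], so its sparsity factor tends to zero as the redundancy grows. The combinatorial decoders of [5], [6] also use at least this order of measurements. Fewer are known to suffice when the signal is drawn from a prior [7], or is fixed before the frame is drawn [8], [9]. Those guarantees do not cover all sparse vectors at once. We know of no published polynomial-time decoder for all $L$-sparse vectors that has $N=O(L)$ at unbounded redundancy and loses only polylogarithmically many bits.

We prove that such decoders exist, with nearly the best possible loss. For every $\eta>0$ there is a constant $C_\eta$ such that, whenever $C_\eta L\le N\le M$, some Parseval frame has a polynomial-time decoder with

$$\log\Lambda\le C_\eta\left[\log\frac ML+\Big(\epsilon\log\frac ML\Big)^{1+\eta}\right].\tag{1}$$

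A packing argument gives $\log(1+2\Lambda)\ge\frac\epsilon4\log\frac M{8L}$ for all frames and all decoders. For a small fixed sparsity factor, (1) is therefore optimal up to the $\eta$ in the exponent. For example, when $L=\sqrt M$, it gives $O(\sqrt M)$ measurements and a loss of $O(\log^{1+\eta}M)$ bits. The Vandermonde frame on the roots of unity loses order $\sqrt M\log M$ bits. Our sparsity factor $1/C_\eta$ does not depend on the redundancy, but it is much smaller than $1/2$.

The construction places short Vandermonde frames at the nodes of a forest and gives their outputs geometrically decreasing weights. For any sparse vector, the weighted outputs concentrate on $O(L)$ positions whose description is much shorter than that of the support. They can therefore be measured by a frame built for a smaller redundancy. The decoder alternates between estimating the weighted outputs of its current error and returning to a sparse vector by local Reed–Solomon decoding. A bounded number of such reductions gives (1).

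Several ingredients come from earlier work. Polynomial moments on a tree underlie Alpert's multiwavelets [10], and the weights are a form of superposition coding [11]. We use hard thresholding on structured supports [12], [13], the idea of approximate projections [14], expander decoding [5], and repeated halving of the sparsity as in [6]. The new steps are the reduction of Section III and its recursive use in Lemma 4.4.

Section II formulates the problem and treats the lower bound and the Vandermonde frame. Section III gives the reduction. Section IV proves the trade-off (1), and Section V lists what remains open.

## II. THE NOISY DECODING PROBLEM

### A. Schemes and Their Gain

Logarithms are in base two. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $C$ is an absolute constant that may change from line to line. The restriction of a vector $x$ to a set $S$ is $x_S$. Our constructions are real, and we return to complex signals in Theorem 4.5.

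A *scheme* for a class $\mathcal X\subseteq\mathbb R^n$, with $m$ rows and gain $\Lambda\ge1$, consists of an $m\times n$ matrix $A$ with $\|A\|\le1$ and a decoder for the following problem.

- *Noisy Decoding Problem*: Given $y$ and $\sigma>0$, output $\hat x$ such that $\|\hat x-x\|\le\Lambda\sigma$ for every $x\in\mathcal X$ with $\|y-Ax\|\le\sigma$.

The decoder is given the data used to build $A$. As in [1], we count arithmetic operations. *Polynomial time* means polynomial in $n$ and $\log(2+\|y\|/\sigma)$.

Applying the decoder to the midpoint of $Ax$ and $Ax'$ shows that

$$\|x-x'\|\le\Lambda\|A(x-x')\|\qquad(x,x'\in\mathcal X).\tag{2}$$

Also, if $x$ is $k$-sparse, then keeping only the $k$ largest entries of an estimate of $x$ at most doubles its error.

### B. A Lower Bound

The following is a standard packing argument; compare [4], [15].

*Lemma 2.1:* If a frame of $M$ vectors of norm at most one in $\mathbb C^N$ has a decoder of gain $\Lambda$ for $L$-sparse vectors, then
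$$1+2\Lambda\ge(M/8L)^{L/4N}.$$

*Proof:* Take $L$ disjoint blocks of $q=\lfloor M/L\rfloor$ indices, and consider the $q^L$ supports with one index in each block. A greedy choice gives at least $q^L/(2^Lq^{L/2})=(q/4)^{L/2}$ supports, any two of which differ in at least $L/2$ blocks. By averaging over signs, each of them carries a vector $c$ with entries $\pm1$ and $\|Fc\|^2\le L$. These vectors are at mutual distance at least $\sqrt L$. By the argument for (2), their images are $\sqrt L/\Lambda$-separated in a ball of radius $\sqrt L$ in $\mathbb R^{2N}$. Hence $(q/4)^{L/2}\le(1+2\Lambda)^{2N}$. $\square$

### C. Vandermonde Frames in Noise

Let $\omega=e^{2\pi i/M}$, and consider the frame vectors $N^{-1/2}(\omega^{jt})_{0\le t<N}$. The vector with entries $(-1)^j\binom{2L-1}{j}$, $0\le j<2L$, is a difference of two $L$-sparse vectors. Its image has entries $N^{-1/2}(1-\omega^t)^{2L-1}$, so (2) gives $\Lambda\ge(r/2\pi)^{2L-1}$. We therefore use Vandermonde frames only for very sparse vectors.

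Fix an integer $R\ge2$ and put $z_i=i/R$ for $1\le i\le R$. The *moments* of $x$ are $\mu_t(x)=\sum_ix_iz_i^t$. The absolute values of the coefficients of a Lagrange polynomial for $p$ of these nodes sum to at most $(2R)^{p-1}$. Consequently

$$\|x\|_1\le R^{3p}\max_{t<p}|\mu_t(x)|\qquad\text{for every $p$-sparse }x.\tag{3}$$

The next lemma is a quantitative form of Prony's method, or of the key equation used in [1].

*Lemma 2.2:* Let $s\ge1$, and let $I$ be a set of at least $2s$ indices. From $a_0,\dots,a_{2s-1}$ one can compute in polynomial time a $2s$-sparse vector $g$, supported in $I$, such that $\mu_t(g)=a_t$ for $t<2s$ and
$$\|g-x\|_1\le R^{Cs}\max_{t<2s}|a_t-\mu_t(x)|$$
for every $s$-sparse $x$ supported in $I$.

*Proof:* Find a polynomial $q(z)=\sum_{j=0}^sq_jz^j$ with $\sum_j|q_j|=1$ and $\sum_jq_ja_{j+t}=0$ for $0\le t<s$. It exists because there are $s$ homogeneous equations in $s+1$ unknowns. Let $S$ consist of $2s$ indices of $I$ at which $|q(z_i)|$ is smallest. Let $g$ be the vector supported in $S$ with the prescribed moments.

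Write $\rho$ for the maximum in the statement. The vector $(x_iq(z_i))_i$ is $s$-sparse, and its first $s$ moments are at most $\rho$ in absolute value. By (3),
$$\sum_i|x_iq(z_i)|\le R^{3s}\rho.$$
For $i\in I\setminus S$, interpolating $q$ at $z_i$ and at $s$ nodes from $S$ gives $1\le(s+1)(2R)^s|q(z_i)|$. Hence $\|x-x_S\|_1\le R^{Cs}\rho$. The first $2s$ moments of the $2s$-sparse vector $g-x_S$ are then at most $R^{Cs}\rho$ in absolute value, and (3) completes the proof. $\square$

Taking $R=n\ge2k$ and dividing the Vandermonde matrix by $n$, we obtain a scheme for $k$-sparse vectors in $\mathbb R^n$ with

$$2k\text{ rows},\qquad\log\Lambda\le Ck\log n.\tag{4}$$

## III. GRADED VANDERMONDE TREES

### A. The Construction

Fix a sparsity $k$, a power of two $T=2^\tau$ with $2\le T\le k$, and integers $f,h\ge1$. Take $B=\lceil k/T\rceil\le2k/T$ complete trees of depth $h$, in which every internal node has $2^f$ children. Each leaf owns $T$ indices, and every other node owns the indices of the leaves below it. We identify a node with its set of indices. A tree has $R=T2^{fh}$ indices, and the forest has $n=BR\ge2^{fh}k$.

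Assign the numbers $1/R,2/R,\dots,1$ to the indices of each tree. For a node $v$ and $0\le t<T$, define
$$w(v,t)=\delta^{\,\tau\,\mathrm{depth}(v)+\lfloor\log\max(t,1)\rfloor},\qquad(Ex)(v,t)=w(v,t)\,\mu_t(x_v).$$
Roots have depth zero, and $\delta\in(0,1)$ will be chosen later. We call the pairs $(v,t)$ *positions*. There are at most $2R$ positions in a tree, so $\|E\|\le2R$.

We shall use two properties of $E$.

- *Grading*: Let $p$ be a power of two with $2\le p\le T$. Every position $(v,t)$ with $t\ge p$, and every position at a proper descendant of $v$, has weight at most $\delta\,w(v,p-1)$.
- *Additivity*: For every internal node $u$,
$$\sum_{v\text{ a child of }u}(Ex)(v,t)=\delta^\tau(Ex)(u,t).\tag{5}$$

A *skeleton* is a set $\mathcal H$ of nodes that contains the roots and the parent of each of its other members. Its *frontier* is the set of nodes outside $\mathcal H$ whose parent is in $\mathcal H$. Frontier nodes are pairwise disjoint. Whenever a node of $\mathcal H$ has children in $\mathcal H$, we fix one of them and call it an *heir*.

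A set $\Omega$ of positions is *admissible* if $|\Omega|\le100k$ and there is a skeleton $\mathcal H$ with $|\mathcal H|\le17hk/T$ such that
$$\Omega=\{(v,t):t<p_v\},$$
where $p_v=0$ unless $v$ is a root or a child of a node of $\mathcal H$. Let $\mathcal Y$ be the class of vectors supported in an admissible set. This class does not depend on $\delta$.

In this section, $X\lesssim Y$ means $X\le R^{CT}Y$. The implied factor depends on neither $k$ nor $\delta$.

### B. Concentration on an Admissible Set

*Lemma 3.1:* For every $15k$-sparse $x$ there is an admissible $\Omega$ with
$$\|Ex-(Ex)_\Omega\|\lesssim\delta\|Ex\|.$$

*Proof:* Let $n_v$ be the number of non-zero entries of $x_v$. Let $\mathcal H$ consist of the roots and the nodes with $n_v>T$. It is a skeleton, and $|\mathcal H|\le B+15hk/T\le17hk/T$.

The nodes of $\mathcal H$ with no child in $\mathcal H$ are disjoint, so there are at most $B+15k/T\le17k/T$ of them. Following heirs downward matches them bijectively with the nodes of $\mathcal H$ that are not heirs. Define $p_v$ as follows.

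- If $v\in\mathcal H$ is not an heir, put $p_v=T$.
- If $v$ is in the frontier, put $p_v=0$ when $n_v=0$. Otherwise let $p_v$ be the least power of two that is at least $\max(2,n_v)$. Then $p_v\le\min(T,2n_v)$.
- If $v$ is an heir, let $p_v$ be the largest value assigned to its siblings.

Put $p_v=0$ elsewhere. The first two cases contribute at most $17k+30k$ positions, and the third at most doubles this number. Thus $\Omega$ is admissible.

Fix one tree, and let $Z$ be the norm of $Ex$ on that tree. If $v$ is a frontier node with $n_v>0$, then (3) gives $\|x_v\|_1\lesssim Z/w(v,p_v-1)$. By grading, all entries of $Ex$ outside $\Omega$ at $v$ and its descendants are $\lesssim\delta Z$ in absolute value. If $n_v=0$, they vanish.

The remaining positions outside $\Omega$ are the pairs $(v,t)$ with $v$ an heir and $t\ge p_v$. For such a pair, all siblings $v'$ of $v$ are frontier nodes with $t\ge p_{v'}$. Equation (5) then gives $|(Ex)(v,t)|\lesssim\delta Z$. Summing squares over the at most $2R$ positions of the tree, and then over the trees, proves the lemma. $\square$

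### C. Returning to a Sparse Vector

*Lemma 3.2:* Suppose that $\|\zeta-Ex\|\le\theta$, where $x$ is $k$-sparse and $\theta>0$. From $\zeta$ and $\theta$ one can compute in polynomial time a $14k$-sparse vector $\hat x$ with $\|E(\hat x-x)\|\lesssim\theta$.

*Proof:* Put $a_v(t)=\zeta(v,t)/w(v,t)$. We first compute local fits, then select some of them, and finally assemble $\hat x$.

For each node $v$ and each $s\in\{1,2,4,\dots,T/2\}$, apply Lemma 2.2 with $I=v$ to the first $2s$ entries of $a_v$. Call the result $g_{v,s}$, and put $g_{v,0}=0$. Let $\mathrm{cost}(v,s)$ be the squared norm of $Eg_{v,s}-\zeta$ on the positions of $v$ and its descendants. Let $\theta_v$ be the norm of $Ex-\zeta$ on the same positions. We claim that, for a fixed $Q_0=R^{CT}$,

$$\mathrm{cost}(v,s)\le Q_0\theta_v^2\qquad\text{whenever $x_v$ is $s$-sparse}.\tag{6}$$

This is immediate for $s=0$. For $s\ge1$, the positions $(v,t)$ with $t<2s$ contribute nothing to the cost. Lemma 2.2 gives $\|g_{v,s}-x_v\|_1\lesssim\theta_v/w(v,2s-1)$, and all other positions involved have weight less than $w(v,2s-1)$. This proves (6).

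A *plan* consists of a set $W$ of leaves, with at least one in each tree, and a number $s_v\in\{0,1,2,4,\dots,T/2\}$ for each frontier node of the skeleton $\mathcal H$ formed by $W$ and its ancestors. Its value is
$$\frac{T|W|}{k}+\sum_{v\text{ in the frontier}}\left(\frac{s_v}{k}+\frac{\mathrm{cost}(v,s_v)}{Q_0\theta^2}\right).$$

A plan of least value can be found by dynamic programming. Let $\alpha(v)$ be the minimum over $s_v$ of the summand. Put $\beta(v)=T/k$ at the leaves. At an internal node $u$ put
$$\beta(u)=\min_{v}\Big(\beta(v)+\sum_{v'\ne v}\min\{\alpha(v'),\beta(v')\}\Big),$$
where $v$ and $v'$ range over the children of $u$. The least value is the sum of $\beta$ over the roots.

This value is at most $7$. Indeed, at most $2k/T$ nodes are minimal among those containing more than $T/2$ non-zero entries of $x$. Choose a leaf at or below each of them, and a leaf in each tree. Then $T|W|\le4k$, and every frontier node contains at most $T/2$ non-zero entries. Round each non-zero count up to a power of two to obtain $s_v$, and put $s_v=0$ otherwise. We have $\sum s_v\le2k$, and (6) bounds the total cost by $Q_0\theta^2$.

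The computed plan therefore satisfies

$$T|W|+\sum_vs_v\le7k,\qquad\sum_v\mathrm{cost}(v,s_v)\le7Q_0\theta^2.\tag{7}$$

For this plan, define target moments $b_v\in\mathbb R^T$ from the roots downward.

- At a frontier node, $b_v$ is the moment vector of $g_{v,s_v}$.
- At a node of $\mathcal H$ that is not an heir, $b_v=a_v$.
- At an heir, $b_v$ is the target of its parent minus the sum of the targets of its siblings.

The frontier nodes and the leaves in $W$ partition the indices. Let $\hat x$ equal $g_{v,s_v}$ on each frontier node. On each $v\in W$, let it be the unique vector with moments $b_v$. By (7), $\hat x$ is $14k$-sparse. Every internal node of $\mathcal H$ has an heir, so induction from the leaves shows that $\hat x_v$ has moments $b_v$ for all $v\in\mathcal H$.

Fix a tree. Let $\rho$ be the norm of $\zeta-Ex$ on it, plus the square root of the total cost of its frontier nodes. At every node other than an heir, the entries of $E(\hat x-x)$ are at most $\rho$ in absolute value. By (5), applied downward along heirs, the remaining entries are at most $(1+h2^f)\rho$. Summing squares and using (7) proves the lemma. $\square$

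### D. The Decoding Algorithm

Lemma 3.1 gains a factor $\delta$, while the loss in Lemma 3.2 does not depend on $\delta$. For small $\delta$ they combine into a contraction.

*Theorem 3.3:* Suppose that $\mathcal Y$ has a scheme with $m$ rows and gain $\Lambda_0$. Then the $k$-sparse vectors in $\mathbb R^n$ have a scheme with $m$ rows and
$$\log\Lambda\le Ch\tau\,(T\log R+\log\Lambda_0).$$
Its decoder runs in polynomial time, apart from $O(\log(2+\|y\|/\sigma))$ calls to the decoder for $\mathcal Y$.

*Proof:* Let $G$ be the matrix of the given scheme. Let $Q=R^{CT}\ge2R$ bound the implied factors in Lemmas 3.1 and 3.2. Put
$$\delta=\frac1{4\Lambda_0Q^2},\qquad A=\frac{GE}{Q}.$$
Then $\|A\|\le1$. Let $x$ be $k$-sparse with $\|y-Ax\|\le\sigma$. We compute $14k$-sparse vectors $x^j$ satisfying

$$\|E(x-x^j)\|\le\theta_j:=\frac{\sigma+2^{-j}\|y\|}{\delta}.\tag{8}$$

Start with $x^0=0$. Lemma 3.1, together with (2) for $G$, gives
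$$\|Ex\|\le Q\delta\|Ex\|+\Lambda_0Q\big(\|Ax\|+\delta\|Ex\|\big).$$
Hence $\|Ex\|\le2\Lambda_0Q(\|y\|+\sigma)\le\theta_0$.

Given $x^j$, put $d=E(x-x^j)$. The vector $x-x^j$ is $15k$-sparse, so $\|d-d_\Omega\|\le Q\delta\theta_j$ for an admissible $\Omega$. The known vector $Qy-GEx^j$ is therefore within $Q(\sigma+\delta\theta_j)$ of $Gd_\Omega$. From it, the decoder for $\mathcal Y$ returns $\hat d$ with
$$\|\hat d-d\|\le2\Lambda_0Q(\sigma+\delta\theta_j).$$
Apply Lemma 3.2 to $\zeta=Ex^j+\hat d$. This gives a $14k$-sparse $x^{j+1}$ with
$$\|E(x-x^{j+1})\|\le2\Lambda_0Q^2(\sigma+\delta\theta_j)=\theta_{j+1},$$
which proves (8).

Stop when $2^{-j}\|y\|\le\sigma$. Every weight is at least $\delta^{(h+1)\tau-1}$. Applying (3) at each leaf gives $\|x-x^j\|\lesssim\delta^{-(h+1)\tau}\sigma$, and the stated gain follows. $\square$

## IV. TRADE-OFF BETWEEN SPARSITY, REDUNDANCY AND PRECISION

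For an integer $\ell\ge1$ and numbers $a\ge1$, $b\ge0$, let $\mathcal S(\ell,a,b)$ denote the following statement.

- For every $k\ge1$, the $k$-sparse vectors of length $2^\ell k$ have a scheme with at most $ak$ rows and gain at most $2^b$.

Shorter vectors are covered by deleting columns. We first obtain a polylogarithmic loss of precision and then reduce the exponent. Running times are collected in the proof of Theorem 4.5.

### A. Polylogarithmic Precision

The next lemma is known [12], [13]. We include its short proof.

*Lemma 4.1:* Let $\mathcal U$ be a family of subsets of $\{1,\dots,n\}$ of size at most $K$, over which $\|z_U\|$ can be maximized in polynomial time for any $z$. There is a matrix $G$ with at most $C(K+\log|\mathcal U|)$ rows such that $\|G\|\le C(1+\sqrt{n/K})$ and the column submatrices satisfy $\|G_U\|\le2$ for $U\in\mathcal U$. Any $x$ supported in a member of $\mathcal U$ can be recovered to within $7\sigma$, in polynomial time, from any $y$ with $\|y-Gx\|\le\sigma$.

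*Proof:* Take $m=\lceil C(K+\log|\mathcal U|)\rceil$ rows with independent entries $\pm m^{-1/2}$. Standard singular value estimates [16] and a union bound show that, with positive probability, the bound on $\|G\|$ holds and $\|G_V^{\mathsf T}G_V-I\|\le1/4$ for every union $V$ of three members of $\mathcal U$.

Put $x^0=0$. Let $x^{j+1}$ be the best approximation to $u=x^j+G^{\mathsf T}(y-Gx^j)$ that is supported in a member of $\mathcal U$. Choose $V$ to contain the supports of $x$, $x^j$ and $x^{j+1}$. Then
$$\|x^{j+1}-x\|\le2\|u_V-x\|\le\tfrac12\|x^j-x\|+3\sigma.$$
Since $\|x\|\le2(\|y\|+\sigma)$, it suffices to take $O(\log(2+\|y\|/\sigma))$ steps. $\square$

*Lemma 4.2:* The statement $\mathcal S(\ell,C,C\ell^4)$ holds for every $\ell\ge1$.

*Proof:* Let $T$ be the power of two in $[2\ell,4\ell)$. If $k<T$, use (4). Otherwise use the forest with $f=1$ and $h=\ell$.

Arrange its positions in a single rooted tree. Make $(v,t)$ a child of $(v,t-1)$ for $t\ge1$. Make $(v,0)$ a child of $(u,0)$ when $u$ is the parent of $v$. Finally, join the positions $(v,0)$ of the $B$ roots in a path. Every position has at most four children.

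An admissible set becomes a rooted subtree when we add $(v,0)$ for every root and every child of a node of its skeleton. This subtree has at most $100k+B+34hk/T\le120k$ vertices. There are at most $16^{120k}$ such subtrees, since one is specified by recording which children are present at each vertex. The one maximizing $\|z_U\|$ is found by dynamic programming over subtree sizes.

After dividing $G$ by its norm, Lemma 4.1 gives a scheme for $\mathcal Y$ with $Ck$ rows and gain $2^{C\ell}$. Theorem 3.3 now gives $\log\Lambda\le C\ell^3\log(2\ell)$. $\square$

### B. Reducing the Redundancy by Hashing

A map from indices to buckets defines a zero–one matrix that sums the entries in each bucket. If there are $n$ indices, we may split the buckets into pieces of size at most $\lceil n/K\rceil$ by adding at most $K$ buckets. Splitting creates no new collisions, and the resulting matrix has norm at most $\lceil n/K\rceil^{1/2}$.

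We use the following result of [5]; see also [17, Ch. 13]. Let $\Phi$ be a zero–one matrix with $g$ ones per column, such that any $s\le2k$ columns meet at least $7gs/8$ rows. Suppose that $x$ is $k$-sparse and $\|u-\Phi x\|_1\le\rho$. Then a minimizer $x'$ of $\|x'\|_1$ subject to $\|u-\Phi x'\|_1\le\rho$ satisfies

$$\|x'-x\|_1\le C\rho/g.\tag{9}$$

*Lemma 4.3:* For every integer $D\ge1$, the statement $\mathcal S(\ell,a,b)$ implies $\mathcal S(D\ell,\,CDa,\,b+CD\ell)$.

*Proof:* Let $n=2^{D\ell}k$. Take $g=8D$ independent random maps into disjoint sets of $p=C_1k2^\ell$ buckets. Expose the $gs$ images of a fixed set of $s\le2k$ indices one at a time. Each repeats an earlier image with conditional probability at most $s/p$. The probability of more than $gs/8$ repetitions is thus at most $(256s/p)^{Ds}$. Moreover,
$$\frac{en}{s}\Big(\frac{256s}{p}\Big)^D\le\frac e2\Big(\frac{512}{C_1}\Big)^D.$$
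For a large absolute $C_1$, a union bound gives maps with the expansion needed for (9). After splitting buckets, their joint matrix $\Phi$ has $n'\le CDk2^\ell$ rows and norm at most $2^{CD\ell}$.

Compose $\Phi/\|\Phi\|$ with the assumed scheme for sparsity $CDk$. This uses $CDak$ rows and recovers $\Phi x$ to within $\theta=2^{b+CD\ell}\sigma$. By (9), we obtain $x'$ such that $v=x-x'$ satisfies $\|v\|_1\le C\sqrt{n'}\,\theta$.

If $k<D\ell$, then $n'\le2^{CD\ell}$ and $x'$ is accurate enough. Otherwise put $s=\lfloor k/(D\ell)\rfloor$. Append the normalized matrix $G$ of Lemma 4.1 for the family of all sets of size $s$, and divide the whole matrix by $\sqrt2$. This adds at most $Ck$ rows and determines $Gv$ to within $2^{CD\ell}\sigma$.

Sort the entries of $v$ by decreasing magnitude and cut them into blocks $v^0,v^1,\dots$ of size $s$. Then $\sum_{j\ge1}\|v^j\|\le\|v\|_1/\sqrt s$, and so $\|G(v-v^0)\|\le2\|v\|_1/\sqrt s$. Lemma 4.1 recovers $v^0$, and hence $v$, with error at most
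$$C\sqrt{n'/s}\,\theta+2^{CD\ell}\sigma\le2^{b+CD\ell}\sigma.$$
Adding this estimate to $x'$ completes the decoding. $\square$

Lemma 4.3 multiplies both $\ell$ and the number of rows by $D$. With the trees of Section III, we can multiply $\ell$ by $D$ while the number of rows grows only by an absolute factor.

*Lemma 4.4:* For integers $2\le D\le\ell$, the statement $\mathcal S(\ell,a,b)$ implies
$$\mathcal S\big(D\ell,\ Ca,\ C(bD\log^2D+D^9\ell)\big).$$

*Proof:* Let $T$ be the least power of two that is at least $2^{16}D^6$. If $k<T$, use (4). Otherwise take the forest with $f=\lceil\ell/32\rceil$ and $h=32D$, so that $D\ell\le fh\le33D\ell$. We construct a scheme for $\mathcal Y$ and then apply Theorem 3.3.

*Step 1: Groups.* The positions of each root form a group, and so do the positions of all children of any one internal node. There are at most $2^{fh+1}B$ groups, each of size at most $T2^f$. Let $\mathcal G(K,J)$ be the class of vectors with at most $K$ non-zero entries, lying in at most $J$ groups. Put
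$$K_i=\frac{100k}{2^i},\qquad J_i=5^i\,\frac{19hk}{T},\qquad I=\lceil\log D\rceil.$$
Then $\mathcal Y\subseteq\mathcal G(K_0,J_0)$.

Fix $i<I$, and write $K=K_i$ and $J=J_i$. We have $K\ge1$, $J\ge B$ and $J/K\le7D^5/T$. Let $\mathcal U$ be the family of sets of at most $2K$ positions lying in at most $5J$ groups. Choose first the groups and then the positions, using $\sum_{j\le u}\binom qj\le(e(1+q/u))^u$. This gives
$$\log|\mathcal U|\le5J(fh+4)+2K(f+5\log D+6).$$
By the choice of $T$, the first term is at most $K\ell/32$. Since $D\le\ell$, we also have $10\log D\le\ell/32+C$. Therefore

$$\log|\mathcal U|\le K(\ell/8+C).\tag{10}$$

*Step 2: A map with few collisions.* Map the positions independently at random into $p=\lceil C_2K\rceil2^\ell$ buckets. For a fixed $U\in\mathcal U$, the probability of more than $K/8$ repeated images is at most $2^{2K}(2K/p)^{K/8}$. By (10), a union bound applies when $C_2$ is a large absolute constant. Thus there is a map for which, in every $U\in\mathcal U$, at most $K/4$ positions share a bucket with another position of $U$.

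After splitting buckets, its matrix $\Phi$ has at most $CK2^\ell$ rows and norm at most $2^{CD\ell}$. Let $A_i$ be the composition of $\Phi/\|\Phi\|$ with the assumed scheme for sparsity $\lceil CK\rceil$. It has at most $CaK$ rows.

*Step 3: Halving the sparsity.* Let $x\in\mathcal G(K,J)$, and suppose that $A_ix$ is known to within $\sigma$. Decoding and truncation give a vector $u$ with at most $K$ non-zero entries and
$$\|u-\Phi x\|\le\lambda\sigma,\qquad\lambda=2^{b+CD\ell}.$$
Call the buckets in the support of $u$ *open*, and start with $\hat x=0$. While some group meets at least $K/(4J)$ open buckets, select that group. For each open bucket $\beta$ that it meets, choose one of its positions in $\beta$, give $\hat x$ the value $u_\beta$ there, and close $\beta$.

At most $4J$ groups are selected. Hence the union $U$ of the supports of $x$ and $\hat x$ belongs to $\mathcal U$. At termination, the support of $x$ meets at most $K/4$ open buckets, and the support of $\hat x$ meets none.

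Call a position of $U$ *bad* if it shares its bucket with another position of $U$, or if its bucket is still open. There are at most $K/2$ bad positions. If $j\in U$ is not bad and has bucket $\beta$, then $x_j=(\Phi x)_\beta$ and $\hat x_j=u_\beta$. Distinct such positions have distinct buckets. Separating the bad positions from the others, we conclude that

$$x-\hat x=x'+e,\qquad x'\in\mathcal G(K/2,5J),\quad\|e\|\le\lambda\sigma.\tag{11}$$

*Step 4: Assembly.* Vectors in $\mathcal G(K_I,J_I)$ have at most $k'=\lceil100k/D\rceil$ non-zero entries, and there are at most $2^{CD\ell}k'$ positions. Lemma 4.3, with $CD$ in place of $D$, gives a scheme $A_I$ for these vectors. Since $k\ge D$, it has at most $Cak$ rows. Its gain is at most $\lambda$ after enlarging the constant in $\lambda$.

Stack $A_0,\dots,A_I$ and divide by $\sqrt{I+1}$. The result has at most $Cak$ rows, because $\sum_iK_i\le200k$. For $x\in\mathcal Y$, each $A_ix$ is then known to within $\sigma'=\sqrt{I+1}\,\sigma$.

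Apply (11) successively, subtracting the accumulated estimate from the measurements at each stage. By induction, after $i$ stages the difference between $x$ and the estimate is within $((1+\lambda)^i-1)\sigma'$ of $\mathcal G(K_i,J_i)$. The next stage is therefore run with noise bound $(1+\lambda)^i\sigma'$. Finishing with $A_I$ gives a scheme for $\mathcal Y$ with
$$\log\Lambda_0\le C(b+D\ell)\log D.$$
Finally, $h\tau\le CD\log D$ and $T\log R\le CD^7\ell$. Theorem 3.3 gives the stated bound. $\square$

### C. The Main Result

*Theorem 4.5:* For every $\eta>0$ there is a constant $C_\eta$ with the following property. Let $L\ge1$ and $C_\eta L\le N\le M$. There are a real $N\times M$ matrix $F$ with $FF^{\mathsf T}=I$ and a deterministic decoder such that, for every $L$-sparse $c\in\mathbb C^M$ and all $y$, $\sigma>0$ with $\|y-Fc\|\le\sigma$, the output on $(y,\sigma)$ satisfies $\|\hat c-c\|\le\Lambda\sigma$, where
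$$\log\Lambda\le C_\eta\left[\log\frac ML+\Big(\frac LN\log\frac ML\Big)^{1+\eta}\right].$$
For fixed $\eta$, the number of operations is polynomial in $M$ and $\log(2+\|y\|/\sigma)$.

*Proof:* Fix an integer $d\ge9/\eta$, and let $D\ge2$. Start from Lemma 4.2 with $\ell=D$, and apply Lemma 4.4 repeatedly. We obtain $\mathcal S(D^j,C^j,b_j)$ with
$$b_1\le CD^4,\qquad b_{j+1}\le C(b_jD\log^2D+D^{j+9}).$$
By induction, $b_d\le(C\log^2D)^dD^{d+8}$. Given $\ell\ge1$, take $D=\lceil\ell^{1/d}\rceil+1$. Then $D^d\ge\ell$ and $b_d=O_d(\ell^{1+9/d})$. Thus there is a constant $a_\eta$ such that

$$\mathcal S(\ell,\,a_\eta,\,a_\eta\ell^{1+\eta})\quad\text{holds for all }\ell\ge1.\tag{12}$$

Now put
$$\ell=\Big\lceil\log\frac ML\Big\rceil,\qquad D'=\min\Big\{\ell,\Big\lfloor\frac{N}{Ca_\eta L}\Big\rfloor\Big\},\qquad\ell'=\Big\lceil\frac{\ell}{D'}\Big\rceil,$$
where $C$ is the constant of Lemma 4.3. We have $D'\ge1$ if $C_\eta$ is large enough. Apply that lemma, with factor $D'$, to (12) at $\ell'$. Since $\ell\le D'\ell'\le2\ell$ and $\ell'\le1+2Ca_\eta\ell L/N$, we get a scheme $A$ for real $L$-sparse vectors with at most $N$ rows and the stated gain.

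Choose $F$ with $N$ orthonormal rows whose span contains the rows of $A$. Then $A=AF^{\mathsf T}F$, so $\|AF^{\mathsf T}y-Ac\|\le\sigma$. Decode the real and imaginary parts separately. This multiplies the gain by at most $\sqrt2$.

It remains to count operations. The decoders are nested to a depth depending only on $\eta$. Every dimension that occurs is at most $2^{O_\eta(\ell)}L$, which is polynomial in $M$. Every gain, and every value of $1/\delta$, has logarithm polynomial in $\ell$. Hence the quantity $\log(2+\|y\|/\sigma)$ increases by at most a polynomial in $\ell$ when a decoder calls the next one. Each decoder makes polynomially many calls and otherwise runs in polynomial time. This includes the linear program in (9), whose data can first be rounded at the cost of doubling $\rho$. $\square$

*Corollary 4.6:* For every $\eta>0$ there is $\epsilon_\eta>0$ such that the following hold.

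- Fix a sparsity factor $\epsilon\le\epsilon_\eta$ and let $r=M/N\to\infty$. Uniformly in $N$, there are Parseval frames with polynomial-time decoders satisfying $\log\Lambda=O(\log^{1+\eta}r)$. Every Parseval frame and every decoder satisfy $\log\Lambda\ge\frac\epsilon4\log r-O(1)$.
- If $M\ge2L$ and $\epsilon_\eta^{-1}L\log^\eta(M/L)\le N\le M$, there is a Parseval frame with a polynomial-time decoder of gain $(M/L)^{O_\eta(1)}$.

*Proof:* The first statement follows from Theorem 4.5 and Lemma 2.1, with $M/L=r/\epsilon$. The second follows from Theorem 4.5 because $(1-\eta)(1+\eta)\le1$. $\square$

Knowledge of the noise level can be dispensed with. This gives an approximation algorithm, in these frames, for the sparse minimum distance decoding problem considered in [1].

*Corollary 4.7:* Let $F$ and $\Lambda$ be as in Theorem 4.5. Given any $y\in\mathbb C^N$ and $0<\xi<1/2$, one can find, in time polynomial in $M$ and $\log(1/\xi)$, an $L$-sparse $\hat c$ with
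$$\|y-F\hat c\|\le6\Lambda\max\Big\{\min_{\|c\|_0\le L}\|y-Fc\|,\ \xi\|y\|\Big\}.$$

*Proof:* Assume $y\ne0$. Run the decoder, up to its time bound, with $\sigma=2^{-j}\|y\|$ for $0\le j\le\lceil\log(1/\xi)\rceil$. Truncate each output to its $L$ largest entries, and keep the one with the smallest residual. One value of $\sigma$ lies between the maximum in the statement and twice that maximum. For this value the residual is at most $\sigma+2\Lambda\sigma$. $\square$

As in [1], the result can also be read as a statement about codes. The kernel of $F$ is a linear code of length $M$ that needs only $O_\eta(L)$ parity checks. Suppose that a codeword suffers $L$ arbitrary errors, together with noise of norm at most $\sigma$ spread over all coordinates. Decode the syndrome, subtract the estimated errors, and project onto the code. This recovers the codeword to within $(\Lambda+1)\sigma$.

## V. CONCLUSION

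A sparsity factor independent of the redundancy does not force a polynomial-time decoder to share the exponential noise sensitivity of Vandermonde frames. For every $\eta>0$, all $L$-sparse representations in a suitable frame of dimension $O_\eta(L)$ can be decoded with a loss of $O_\eta(\log^{1+\eta}(M/L))$ bits, and the exponent cannot be lowered below one.

Three questions are not settled here. The first is whether $\eta$ can be removed while keeping $N=O(L)$. The second is whether nearly logarithmic precision is compatible with sparsity factors approaching $1/2$. The third is whether the random maps and sign matrices can be replaced by deterministic constructions.
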